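# Spurious limits of minimizing sequences for equilibrium problems with a convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miholca's sufficient condition for the $M_1$-well-posedness of set-valued equilibrium problems contains a closedness assumption. We study how badly well-posedness can fail without it, for problems generated by a continuous cone-convex map on a compact convex set. A cluster point of a minimizing sequence is called spurious if it lies outside the closure of the solution set. For polyhedral cones we prove that the spurious limits are nowhere dense, even in infinite dimensional feasible sets. This is sharp in two ways. With three smooth criteria they can have nearly full measure. For a nonpolyhedral cone in $\mathbb R^6$ and quadratic data, they can contain an open set of nearly full volume.

For injective potentials with values in a Banach space, we also characterize the cones and scalarization directions for which spurious limits never occur. The answer is not determined by the facial structure of the cone.

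**Mathematics Subject Classification (2010):** 49K40, 49J53, 90C29.

**Keywords:** Set-valued equilibrium problems, well-posedness, minimizing sequences, efficient sets, ordering cones.

## 1. Introduction

A problem is well-posed when its approximate solutions approach its exact solutions. For vector optimization this idea was developed by Bednarczuk [2], among others, and for vector equilibrium problems by Bianchi et al. [3]. Miholca [8] passed to set-valued equilibrium problems and introduced $M_1$-well-posedness, which depends on an ordering cone $K$ and a direction $e\in -K$. Theorem 4.8 of [8] establishes this property on compact sets, for an auxiliary problem with a closed solution set and a suitably semicontinuous gap map.

Closedness is a real restriction. By an example of Arrow et al. [1], the efficient frontier of a compact convex set in $\mathbb R^3$ need not be closed. The closest results on convex problems avoid this difficulty. Miglierina et al. [7] assume that the frontier is compact, while Crespi et al. [4] measure convergence to the weakly efficient set, which is closed. We know of no earlier estimate of the set of points that minimizing sequences can reach outside the closure of the efficient set.

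We study this set, denoted by $\Sigma$, when the bifunction has a continuous $K$-convex potential on a compact convex set. Our results are as follows.

- If $K$ is polyhedral, then $\Sigma$ is nowhere dense (Theorem 3.3). Thus the conclusion of [8, Theorem 4.8] survives, up to a nowhere dense set, without the closedness and semicontinuity assumptions.
- "Nowhere dense" cannot be replaced by "of measure zero", even for three $C^\infty$ criteria in two variables (Theorem 3.4).
- Polyhedrality cannot be dropped. For one cone in $\mathbb R^6$ there are quadratic problems on polytopes whose solutions lie in a single facet, while the interior of $\Sigma$ occupies a fraction of the volume arbitrarily close to one (Theorem 3.5).
- In an arbitrary Banach space, we find exactly the pairs $(K,e)$ for which $\Sigma$ is empty for every injective potential (Theorem 4.3). The cone may have empty interior, and $-e$ may lie on its boundary.

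Section 2 contains the definitions and two lemmas. Section 3 deals with the size of $\Sigma$. Section 4 gives the characterization, followed by examples.

## 2. Preliminaries

Let $X$ be a Hausdorff topological vector space with a countable local base, and let $D\subseteq X$ be nonempty, compact and convex. Let $Y$ be a real Banach space and $K\subseteq Y$ a closed convex pointed cone with dual cone $K^*$. Put $K_0=K\setminus\{0\}$ and fix $e\in -K_0$. We write $a\le b$ if $b-a\in K$, and $\operatorname{Min}B$ for the set of minimal points of $B$.

Given $f:D\times D\rightrightarrows Y$, the problem (SEP) asks for $x\in D$ such that
$$f(x,y)\cap(-K_0)=\emptyset\quad\text{for all }y\in D.$$
Its solution set is $S_0$. As in [8], put $\varphi(x)=\operatorname{Min}f(x,D)$ and $\overline S_0=\{x\in D:\varphi(x)\cap(-K_0)=\emptyset\}$. Closures are denoted by $\operatorname{cl}$.

**Definition 2.1.** [8] A sequence $(x_n)\subseteq D$ is *minimizing* if there are $y_n\in\overline S_0$ and positive numbers $\varepsilon_n\to0$ with
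$$\varphi(x_n)\subseteq\varphi(y_n)+\varepsilon_ne+K.$$
The problem (SEP) is *$M_1$-well-posed* if, for each neighbourhood $V$ of $0$, every minimizing sequence is eventually in $S_0+V$.

A *spurious limit* is a cluster point of a minimizing sequence that does not belong to $\operatorname{cl}S_0$. Let $\Sigma$ be the set of spurious limits. Since $D$ is compact, (SEP) is $M_1$-well-posed if and only if $\Sigma=\emptyset$.

**Definition 2.2.** A continuous map $g:D\to Y$ is a *convex potential* for (SEP) if, for all $x,y\in D$ and $t\in[0,1]$,
$$g((1-t)x+ty)\le(1-t)g(x)+tg(y),$$
$$g(y)-g(x)\in f(x,y)\subseteq g(y)-g(x)+K.$$

The basic case is $f(x,y)=\{g(y)-g(x)\}$. Given a convex potential, we put
$$R=g(D),\qquad A=R+K,\qquad M=\operatorname{Min}R.$$
The set $A$ is closed and convex. Every set between $R$ and $A$ has $M$ as its set of minimal points.

The next lemma is a form of the known arcwise connectedness of efficient frontiers; see Peleg [9] and Makarov et al. [6]. We include a proof because we need the order estimate.

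**Lemma 2.3.** *We have $A=M+K$. Any $a,b\in M$ are joined by a continuous path $\gamma$ in $M$ with $\gamma(t)\le(1-t)a+tb$ for $t\in[0,1]$.*

*Proof.* The cone $K^*$ separates the points of $Y$, and $R$ is a compact metric space. Hence some sequence $(\ell_i)$ in the unit ball of $K^*$ separates the points of $R$. The function $u=\sum_i2^{-i}\exp\ell_i$ is continuous, convex and increasing, and it is strictly convex on segments with distinct endpoints in $R$.

For $w\in A$, let $r(w)$ minimize $u$ on $R\cap(w-K)$. The minimizer is unique, since the midpoint of two minimizers lies above a point of $R$. Uniqueness gives $r(w)\in M$, so $A=M+K$.

Put $\gamma(t)=r((1-t)a+tb)$. The function $u\circ\gamma$ is finite and convex on $[0,1]$, hence upper semicontinuous. If $t_n\to t$ and $\gamma(t_n)\to q$, then $q\le(1-t)a+tb$ and $u(q)\le u(\gamma(t))$. Thus $q=\gamma(t)$, and $\gamma$ is continuous. □

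**Lemma 2.4.** *If $g$ is a convex potential, then $\varphi(x)=M-g(x)$ and $S_0=\overline S_0=g^{-1}(M)$. A sequence $(x_n)$ is minimizing if and only if*
$$g(x_n)\le g(y_n)-\varepsilon_ne\tag{2.1}$$
*for some $y_n\in S_0$ and positive $\varepsilon_n\to0$. In particular, $\Sigma$ is contained in the closed set $\Lambda=g^{-1}(\operatorname{cl}M-K)$.*

*Proof.* The first assertions follow from $R\subseteq f(x,D)+g(x)\subseteq A=M+K$. The inclusion in Definition 2.1 reads $M+w\subseteq M+K$, where $w=g(y_n)-g(x_n)-\varepsilon_ne$. It holds if $w\in K$. Conversely, it implies $M+jw\subseteq M+K$ for every $j\in\mathbb N$. Dividing by $j$ and using the boundedness of $M$, we get $w\in K$. The last assertion follows from the compactness of $\operatorname{cl}M$. □

For these problems, the assumptions of [8, Theorem 4.8] therefore amount to the closedness of $M$.

## 3. The size of the set of spurious limits

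In the next two lemmas, $K=\mathbb R^m_+$, $g=(g_1,\dots,g_m)$ is a convex potential, and $U$ is a nonempty relatively open subset of $D$. A subscript $I\subseteq\{1,\dots,m\}$ selects the components in $I$. We write $B_\rho$ for the closed Euclidean ball of radius $\rho$ about $0$.

A *probe* is an affine map $\alpha:\mathbb R^d\to X$, with $d$ arbitrary, that sends a neighbourhood of $0$ into $U$ and for which $g\circ\alpha$ is differentiable at $0$. Its *weight* is
$$\sum_{I\neq\emptyset}\operatorname{rank}\,(g_I\circ\alpha)'(0).$$
Constant maps into $U$ are probes, and weights are bounded by $m2^m$. Fix a probe $\alpha$ of maximal weight and put
$$x=\alpha(0),\qquad G=g\circ\alpha,\qquad L=G'(0).$$
Maximality replaces the constant rank condition of Janin [5], although $g$ need not be smooth and $D$ need not have interior points.

**Lemma 3.1.** *Let $I\neq\emptyset$, $Z=\ker L_I$ and $W=Z^\perp$. There is $\rho>0$ with $\alpha(B_\rho)\subseteq U$ and the following property. If $\mu\in\mathbb R^I_+$, $|v_0|<\rho$, and $v_0$ is a local minimizer of $\mu\cdot G_I$ on $v_0+W$, then $\alpha(v_0)$ minimizes $\mu\cdot g_I$ on $D$.*

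*Proof.* Take a linear map $Q:\mathbb R^I\to W$ with $QL_Iu=u$ on $W$. Choose $\varepsilon>0$ such that $\varepsilon\|Q\|\le1/2$ and such that $\|\widetilde L-L\|\le\varepsilon$ implies $\operatorname{rank}\widetilde L_J\ge\operatorname{rank}L_J$ for all $J$. By differentiability, there is $\rho>0$ such that $\alpha(B_{3\rho})\subseteq U$ and each $G_i-L_i$ has oscillation less than $\varepsilon\rho/m$ on $B_{2\rho}$.

Fix $y\in D$. For $v\in B_{2\rho}$ and $0\le t\le1/3$ we have
$$\alpha(v)+t(y-x)=(1-t)\,\alpha\big(v/(1-t)\big)+ty\in D.$$
Let $H(v,t)$ be the value of $g$ at this point. By compactness, there is $t_0>0$ such that, for $t\le t_0$, these points lie in $U$ and each $H_i(\cdot,t)-L_i$ still has oscillation less than $\varepsilon\rho/m$ on $B_{2\rho}$. These functions are convex, so $H(\cdot,t)-L$ is $\varepsilon$-Lipschitz on $B_\rho$.

On $\{|v|<\rho,\ 0<t<t_0\}$ the map $H$ has convex components, so it is locally Lipschitz. Each point of differentiability defines a probe, all of whose ranks are at least those of $\alpha$. Maximality and Rademacher's theorem give
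$$\operatorname{rank}H_I'=\dim W\quad\text{almost everywhere on this set.}\tag{3.1}$$

For small $u\in W$, $z\in Z$ and $t\ge0$, put
$$\Theta(u,z,t)=Q\big(H_I(v_0+u+z,t)-H_I(v_0,0)\big).$$
The map $u\mapsto\Theta(u,z,t)-u$ is $\frac12$-Lipschitz. By the contraction principle, the equation $\Theta(u,z,t)=a$ has a unique solution $u(a,z,t)$ in a fixed small ball, for all $(a,z,t)$ in a convex product neighbourhood of the origin in $W\times Z\times[0,\infty)$. The solution is continuous, vanishes at the origin, and is locally Lipschitz where $t>0$. Define
$$\Phi(a,z,t)=H_I(v_0+u(a,z,t)+z,t).$$

For $t>0$, the locally Lipschitz map $(u,z,t)\mapsto(\Theta,z,t)$ sends null sets to null sets. Hence (3.1) and the chain rule give $\operatorname{rank}\Phi'\le\dim W$ almost everywhere. Since $Q\Phi(a,z,t)-a$ is constant, $Q$ maps the range of $\Phi'$ onto $W$, and is therefore injective on that range. It follows that $\partial_z\Phi$ and $\partial_t\Phi$ vanish almost everywhere. Thus $\Phi$ depends only on $a$. By continuity, this includes $t=0$.

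Consequently, for $(v,t)$ near $(v_0,0)$ we have $H_I(v,t)=G_I(v_0+u')$, where $u'\in W$ tends to $0$ as $(v,t)\to(v_0,0)$. Taking $v=(1-t)v_0$ with small $t>0$, we obtain
$$\mu\cdot g_I\big((1-t)\alpha(v_0)+ty\big)\ge\mu\cdot g_I(\alpha(v_0)).$$
Convexity now gives $\mu\cdot g_I(y)\ge\mu\cdot g_I(\alpha(v_0))$. □

**Lemma 3.2.** *If the point $x=\alpha(0)$ belongs to $\Lambda$, then it belongs to $S_0$.*

*Proof.* There are $y_n\in S_0$ with $g(y_n)\to b\ge g(x)$. Put $J=\{i:b_i=g_i(x)\}$. By Tucker's theorem [10], valid for any real matrix $L_J$, there are $\lambda\in\mathbb R^J_+$ and $z\in\mathbb R^d$ with
$$\sum_{i\in J}\lambda_iL_i=0,\qquad L_iz\le0,\qquad\lambda_i-L_iz>0\quad(i\in J).$$
Let $I=\{i\in J:\lambda_i>0\}$. Then $L_Iz=0$, and $L_iz<0$ for $i\in J\setminus I$. After replacing $z$ by any sufficiently small positive multiple,
$$G_i(z)<b_i\quad\text{for all }i\notin I.\tag{3.2}$$

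If $I=\emptyset$, this contradicts $y_n\in S_0$ for large $n$. If $I=\{1,\dots,m\}$, then $0$ minimizes $\lambda\cdot G$. By Lemma 3.1, $x$ minimizes $\lambda\cdot g$ on $D$, and so $x\in S_0$. We show that no other case occurs.

Suppose that $I$ is nonempty and proper, and take $W,\rho$ from Lemma 3.1. If $u\in W$ and $L_Iu\le0$, then $\lambda_I\cdot L_Iu=0$ forces $u=0$. Hence there is $c>0$ with $\max_{i\in I}L_iu\ge c|u|$ on $W$. We may assume that $|z|<\rho/2$ and $|G_I(z)-b_I|<c\rho/2$.

Put $B=W\cap B_{\rho/2}$. Convexity gives $G_I(z+u)\ge b_I+L_Iu$, and therefore
$$u\in B,\quad G_I(z+u)\le q\quad\Longrightarrow\quad c|u|\le|q-b_I|.\tag{3.3}$$

Let $q_n$ be the projection of $p_n=g_I(y_n)$ onto the closed convex set $C=G_I(z+B)+\mathbb R^I_+$. Choose $u_n\in B$ with $G_I(z+u_n)\le q_n$. Since
$$|q_n-b_I|\to\operatorname{dist}(b_I,C)<c\rho/2,$$
(3.3) gives $|u_n|<\rho/2$ for large $n$.

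The vector $\mu_n=q_n-p_n$ satisfies $\mu_n\cdot q\ge\mu_n\cdot q_n$ for all $q\in C$. Thus $\mu_n\ge0$, and $z+u_n$ minimizes $\mu_n\cdot G_I$ on $z+B$, with value $\mu_n\cdot q_n$. Lemma 3.1 yields $\mu_n\cdot p_n\ge\mu_n\cdot q_n$, which means that $\mu_n=0$.

We have proved that $G_I(z+u_n)\le g_I(y_n)$ for large $n$, and $u_n\to0$ by (3.3). By (3.2), also $G_i(z+u_n)<g_i(y_n)$ for $i\notin I$ and large $n$. This contradicts $y_n\in S_0$. □

**Theorem 3.3.** *Let $Y$ be finite dimensional, let $K$ be polyhedral, and let (SEP) have a convex potential $g$. Then:*

(i) *$\Sigma$ is nowhere dense in $D$;*

(ii) *if $D\subseteq\mathbb R^N$ has nonempty interior and $g$ is real analytic on $\operatorname{int}D$, then $\Sigma$ has Lebesgue measure zero.*

*Proof.* Write $K=T^{-1}(\mathbb R^m_+)$ with $T$ linear and injective. By Lemma 2.4, we may replace $g,e,K$ by $Tg,Te,\mathbb R^m_+$.

(i) Suppose that $\Sigma$ is dense in a nonempty relatively open set $U_0$. Then $U=U_0\setminus\operatorname{cl}S_0$ is nonempty, relatively open, and contained in the closed set $\Lambda$. Lemma 3.2 produces a point of $U\cap S_0$, a contradiction.

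(ii) Take $U=\operatorname{int}D$. By analyticity, outside a null set all the matrices $g_I'(x)$ have their largest rank on $U$. At such a point, the probe $v\mapsto x+v$ has maximal weight by the chain rule. Hence $x\notin\Sigma$ by Lemma 3.2. The boundary of $D$ is also null. □

Analyticity in (ii) cannot be weakened to smoothness.

**Theorem 3.4.** *Let $N\ge2$, $0<\delta<1$, $K=\mathbb R^3_+$ and $e\in-K_0$. There is a $C^\infty$ convex potential on $D=[0,1]^N$ for which $\Sigma$ contains a Borel set of measure greater than $1-\delta$.*

*Proof.* After permuting the criteria, we may assume that $e_2<0$. Let $E\subseteq[0,1]$ be compact and nowhere dense, with measure greater than $1-\delta/2$. Choose a nonnegative $\eta\in C^\infty(\mathbb R)$ whose zero set in $[0,1]$ is $E$, with $|\eta''|\le1/(4N)$. Taylor's formula and $\eta\ge0$ give Glaeser's inequality $(\eta')^2\le\eta/(2N)$.

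Put $\theta(s)=s+2\exp(-\kappa s)$, with $\kappa\ge1$ so large that its minimizer $\sigma=\log(2\kappa)/\kappa$ is less than $\delta/2$. Note that $\theta\le\theta(0)$ on $[0,1]$. For $(t,z)\in[0,1]\times[0,1]^{N-1}$, define
$$g(t,z)=\big(-t,\ \ t^2+\eta(t)|z|^2,\ \ \theta(z_1)\big).$$
The Hessian form of $g_2$ in the direction $(\tau,\zeta)$ is
$$(2+\eta''|z|^2)\tau^2+4\eta'\tau\,(z\cdot\zeta)+2\eta|\zeta|^2.$$
It is nonnegative, because $2+\eta''|z|^2\ge1$ and $4(\eta')^2|z|^2\le2\eta$. So all three components are convex.

If $t\notin E$, then $g(t',z')\le g(t,0)$ forces $t'=t$ and $z'=0$. Hence $(t,0)\in S_0$. If $z_1>\sigma$, replacing $z_1$ by $\sigma$ lowers $g_3$ and increases no component. Hence $\operatorname{cl}S_0\subseteq\{z_1\le\sigma\}$.

Let $t\in E$, and choose $t_n\in[0,1]\setminus E$ with $t_n\to t$. For any $z$, the points $x_n=(t_n,z)$ and $y_n=(t_n,0)$ satisfy (2.1) with $\varepsilon_n=N\eta(t_n)/|e_2|\to0$. Therefore $\Sigma\supseteq E\times(\sigma,1]\times[0,1]^{N-2}$. □

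For a nonpolyhedral cone, both parts of Theorem 3.3 can fail. The construction uses lines that start from a Cantor set and, once its gaps have closed, cover an open region.

**Theorem 3.5.** *There is a closed convex pointed cone $K\subseteq\mathbb R^6$ with nonempty interior that has the following property. For every $N\ge3$ there are an $N$-dimensional polytope $D\subseteq\mathbb R^N$ and a convex potential $g$, with polynomial components of degree at most two, such that $S_0$ lies in one facet of $D$ and*
$$\operatorname{vol}(\operatorname{int}\Sigma)\ge\big(1-2(2/3)^{N-1}\big)\operatorname{vol}D>0$$
*for every $e\in-\operatorname{int}K$. For $N=3$ the potential is injective.*

*Proof.* Let $E\subseteq[0,1]$ be a Cantor set of measure $2/3$ that contains $0$ and $1$. Let $\omega(a)$ be the measure of $[0,a]\setminus E$.

*The cone.* Identify each polynomial $h(t,r)$ of degree at most two, modulo constants, with its vector of coefficients with respect to $(t,r,t^2,tr,r^2)$. Let $\mathcal C\subseteq\mathbb R^5$ be the closed convex cone of those convex polynomials that satisfy
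$$h(a-r\omega(a),r)\le h(a,0)\qquad(a\in E,\ 1\le r\le3/2).\tag{3.4}$$
The polynomial $t^2+r^2-4r$ has a positive definite Hessian and satisfies (3.4) strictly, so it is interior to $\mathcal C$. If $\pm h\in\mathcal C$, then $h=\beta t+\beta'r$ with $\beta'=\beta\omega(a)$ for all $a\in E$, so $h=0$. Hence the dual cone $\mathcal C^*$ is pointed and has nonempty interior. Put $K=\mathcal C^*\times\mathbb R_+$.

*The problem.* Define
$$D=\{(t,r,w):0\le r\le3/2,\ \ 0\le t\le1-r/3,\ \ w\in[-r,0]^{N-2}\},$$
$$g(t,r,w)=(t,r,t^2,tr,r^2,w_1).$$
The map $g$ is $K$-convex because the members of $\mathcal C$ are convex. Lowering $w_1$ lowers $g$, so $S_0$ lies in the facet $\{w_1=-r\}$.

*Solutions in the gaps.* Let $(c-\rho,c+\rho)$ be a component of $[0,1]\setminus E$, and put
$$h_c(t,r)=(t-c+r\omega(c))^2+\rho^2r/2.$$
For $a\in E$, the numbers $\Delta=a-c$ and $\Delta'=\omega(a)-\omega(c)$ have the same sign, and $\rho\le|\Delta'|\le|\Delta|$. Therefore, for $0\le r\le3/2$,
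$$h_c(a,0)-h_c(a-r\omega(a),r)=r\big(\Delta'(2\Delta-r\Delta')-\rho^2/2\big)\ge0.$$
So $h_c\in\mathcal C$. The point $(c,0,0)$ is the only minimizer of $h_c$ on $D$, and hence it belongs to $S_0$. The midpoints $c$ accumulate at every point of $E$. Thus $(a,0,0)\in\operatorname{cl}S_0$ for all $a\in E$.

*Spurious limits.* Let $x=(t,r,w)\in D$ with $r\ge1$. The continuous function $a\mapsto a-r\omega(a)$ takes the values $0$ and $1-r/3$ at $0$ and $1$, and it is nonincreasing on each gap of $E$. The first $a\in[0,1]$ at which it reaches the value $t$ therefore belongs to $E$. By (3.4) and $w_1\le0$, we have $g(x)\le g(a,0,0)$.

Choose $y_n\in S_0$ converging to $(a,0,0)$. Since $-e\in\operatorname{int}K$, there are positive $\varepsilon_n\to0$ with $g(a,0,0)\le g(y_n)-\varepsilon_ne$. So the constant sequence $x$ is minimizing, and
$$\Sigma\supseteq\{(t,r,w)\in D:r\ge1,\ w_1>-r\}.$$
The part of $D$ with $r\le1$ has relative volume
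$$\frac{\int_0^1(1-r/3)r^{N-2}\,dr}{\int_0^{3/2}(1-r/3)r^{N-2}\,dr}\le2(2/3)^{N-1},$$
which proves the estimate. □

The potential is also needed in Theorem 3.3.

**Example 3.6.** Let $D=[-1,1]$, $K=\mathbb R^2_+$, $e=(-1,-1)$ and
$$f(x,y)=\Big\{(y-x)\Big(\min\{x,0\},\ \frac1{1+\max\{x,0\}}\Big)\Big\}.$$
This bifunction is continuous and affine in $y$. We have $S_0=\overline S_0=[-1,0)$ and $\varphi(x)=\{(0,-1)\}$ for $x\ge0$. The set $\varphi(-1/n)$ contains $(1-1/n)(1/n,-1)$. So every constant sequence in $[0,1]$ is minimizing, with $\varepsilon_n=1/n$, and $\Sigma=(0,1]$.

## 4. Well-posedness without closedness

We return to an arbitrary Banach space $Y$ and ask when spurious limits are impossible.

**Definition 4.1.** A point $k\in K$ is a *ridge point* if $k\in\operatorname{cl}(H\setminus K)$ for every closed hyperplane $H$ through $0$ and $k$. The pair $(K,e)$ is *degenerate* if there are sequences $a_n,b_n\in K$ and positive $\varepsilon_n\to0$ such that:

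(i) $a_n\to a$ and $b_n\to b$, where $a,b$ are linearly independent;

(ii) $a+b$ is a ridge point;

(iii) $a_n+b_n+\varepsilon_ne\notin K$ for all $n$.

Every point $k$ of a face $F$ whose span has codimension at least two is a ridge point. Indeed, $H$ contains some $v\notin\operatorname{span}F$, and for $t>0$ the points $k\pm tv$ cannot both belong to $K$.

**Lemma 4.2.** *For a problem with a convex potential, let $p\in\operatorname{cl}M$, $w\in A$ and $k=p-w\in K_0$. Then $k$ is a ridge point.*

*Proof.* Let $H=\ker\nu$ contain $k$, and take $p_n\in M$ with $p_n\to p$. After passing to a subsequence, either $\nu(p_n-p)=0$ for all $n$, or the ratios $t_n=\nu(p_n-p)/\nu(p_1-p)$ lie in $(0,1]$. In the first case put $t_n=0$.

The points $w_n=(1-t_n)w+t_np_1$ belong to $A$, and $p_n-w_n\in H$ tends to $k\ne0$. By minimality of $p_n$, these differences eventually lie outside $K$. □

If $\dim Y=2$, there is no nonzero ridge point. We recover the known fact that $M$ is then closed, so that $\Sigma=\emptyset$. Thus three is the least possible number of criteria in Theorem 3.4.

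**Theorem 4.3.** *The following statements are equivalent:*

(i) *$(K,e)$ is not degenerate;*

(ii) *every problem (SEP) with an injective convex potential on a compact convex set is $M_1$-well-posed;*

(iii) *the problem with $f(x,y)=\{y-x\}$ is $M_1$-well-posed on every nonempty compact convex $D\subseteq Y$.*

*Proof.* (i)⇒(ii). Let $x$ be a cluster point of a minimizing sequence. Along a subsequence, (2.1) gives
$$r_n=g(x_n)\to r=g(x),\qquad p_n\in M,\quad p_n\to p,\qquad r_n\le p_n-\varepsilon_ne.$$
Since $g$ is a homeomorphism onto $R$, it suffices to prove that $r\in\operatorname{cl}M$.

Suppose not. Then $p-r\in K_0$, so some $\ell\in K^*$ satisfies $\ell(p-r)>0$. By Lemma 2.3, choose $r_n'\in M$ below $r_n$, and join it to $p_n$ by a path in $M$ that lies below $p_n-\varepsilon_ne$. For large $n$ we have $\ell(r_n')\le\ell(r_n)<\ell(p_n)$. So the path contains a point $q_n$ with $\ell(q_n)=\ell(r_n)$. We may assume that $q_n\to q\in\operatorname{cl}M$, and then $q\neq r$.

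The vectors
$$a_n=\tfrac12(p_n-\varepsilon_ne-r_n),\qquad b_n=\tfrac12(p_n-\varepsilon_ne-q_n)$$
belong to $K$. Their limits $a,b$ are distinct and satisfy $\ell(a)=\ell(b)>0$, so they are linearly independent. By Lemma 4.2, $a+b=p-\frac12(r+q)$ is a ridge point. Finally,
$$a_n+b_n+\varepsilon_ne=p_n-\tfrac12(r_n+q_n)$$
is eventually nonzero, and so it lies outside $K$ by minimality of $p_n$. Hence $(K,e)$ is degenerate, a contradiction.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that $(K,e)$ is degenerate. Put $k=a+b$ and $d_n=a_n+b_n+\varepsilon_ne$, so that $d_n\to k$. Choose $\lambda_n\in K^*$ of norm one with $\lambda_n(d_n)<0$, and let $\nu\in K^*$ be a weak\* cluster point of $(\lambda_n)$. From $0\le\lambda_n(k)\le\|k-d_n\|$ we get $\nu(k)=0$. Put $\Omega=\{\nu>0\}$ if $\nu\ne0$, and $\Omega=Y$ if $\nu=0$.

We claim that for every finite $P\subseteq\Omega$ and every $\eta>0$ there are an arbitrarily large $n$, a functional $\mu\in K^*$ and a point $y$ with $\|y-k\|<\eta$, such that
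$$y,\ y-d_n\in\Omega,\qquad\mu(d_n)<0,\qquad\mu(y)<\mu(q)\quad(q\in P\cup\{0\}).\tag{4.1}$$

If $\nu=0$, take $n$ large with $|\lambda_n|<\eta/4$ on $P\cup\{k\}$. Put $\mu=\lambda_n$ and $y=k+c$, where $\|c\|<\eta$ and $\mu(c)<-\eta/2$.

If $\nu\neq0$, it suffices to find $n$, $\mu$ and a point $h$ with $\|h-k\|<\eta$ such that
$$\mu(h)<0,\qquad\mu(d_n)<0,\qquad\mu>0\text{ on }P,\qquad\nu(h)\ge\max\{0,\nu(d_n)\}.$$
A small perturbation of $h$ that increases $\nu$ then gives $y$. There are two cases.

- If $\nu(d_n)\ge0$ for all large $n$, take $n$ large with $\lambda_n>0$ on $P$. Put $h=d_n$ and $\mu=\lambda_n$.
- Otherwise take $n$ large with $\nu(d_n)<0$. Since $k$ is a ridge point, there is $h\in(\ker\nu)\setminus K$ with $\|h-k\|<\eta$. Choose $\lambda\in K^*$ with $\lambda(h)<0$, and put $\mu=\nu+s\lambda$ with small $s>0$.

This proves the claim.

Let $\delta=\frac12\operatorname{dist}(a,[0,k])>0$, where $[0,k]$ is the line segment. We apply the claim successively to obtain $n_j,\mu_j,y_j$ and $z_j=y_j-d_{n_j}$. At step $j$ we take $P=\{y_i,z_i:i<j\}$.

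For $i<j$ we have $\mu_i(y_i)<0\le\mu_i(k)$. So, taking $\eta$ small and $n_j>n_{j-1}$ large, we can arrange that
$$\|y_j-k\|,\ \|z_j\|<\delta/j,\qquad\mu_i(y_j),\ \mu_i(z_j)>\mu_i(y_i)\quad(i<j).$$
Together with (4.1), this shows that $y_j$ is an isolated point of the compact set $T=\{0,k\}\cup\{y_i,z_i:i\ge1\}$, and that it is the only minimizer of $\mu_j$ on $T$. It is therefore the only minimizer on $C=\operatorname{cl}\operatorname{conv}T$. Hence $y_j\in\operatorname{Min}C$. Also $\operatorname{dist}(a,C)\ge\delta$.

Put $x_j=z_j+a_{n_j}$, so that $x_j\to a$. Let $D$ be the closed convex hull of $T$ and all the $x_j$. It is compact by Mazur's theorem, and $C\subseteq D\subseteq C+K$. Thus $S_0=\operatorname{Min}C$. Since
$$x_j=y_j-b_{n_j}-\varepsilon_{n_j}e\le y_j-\varepsilon_{n_j}e,$$
the sequence $(x_j)$ is minimizing. Its limit $a$ is spurious, so (iii) fails. □

**Remark 4.4.** If $\dim Y<\infty$ and $-e\in\operatorname{int}K$, degeneracy means that some face has both dimension and codimension at least two. In one direction, take constant sequences in that face. In the other, take the smallest face containing $a+b$.

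For boundary directions the situation is different. First, the answer can depend on $e$.

**Example 4.5.** Let $\mathcal H$ be a Hilbert space of dimension at least two. Put $C=\{(\tau,\xi)\in\mathbb R\times\mathcal H:\tau\ge\|\xi\|\}$ and $K=\mathbb R_+\times C$. Write $e=(e_1,e')$. The statements of Theorem 4.3 hold if and only if $e'=0$.

Indeed, if $e'=0$, condition (iii) of Definition 4.1 forces $a,b\in\{0\}\times C$. By independence, $a+b\in\{0\}\times\operatorname{int}C$, so it is not a ridge point. If $e'\ne0$, take a nonzero boundary point $c$ of $C$ that is not parallel to $e'$. The constant sequences $a=(1,0)$ and $b=(0,c)$ prove degeneracy.

Second, the faces and their position relative to $e$ do not decide the question.

**Example 4.6.** Let $C=\{c=(w,s,t):w,t\ge0,\ s^2\le wt\}$. Put $q(c)=s^2/t$ and $\pi(q,w)=q^2/w$, with the convention $0/0=0$. Then $0\le q(c)\le w$. The functions
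$$\Psi_1(c)=|c|+q(c),\qquad\Psi_2(c)=|c|+\pi(q(c),w)$$
are sublinear and lower semicontinuous on $C$. So the sets $K_i=\{(v,c):c\in C,\ v\ge\Psi_i(c)\}$ are closed convex pointed cones in $\mathbb R^4$. Let $e=(-1,0,0,0)$.

By the strict triangle inequality, the nonzero proper faces of $K_i$ are the ray through $-e$, the rays through the points $(\Psi_i(c),c)$ with $c\ne0$, and the two-dimensional cones generated by $-e$ and such a point with $c\in\partial C$. Put $\hat c=(w,s|s|/\sqrt{wt},t)$. The map
$$(v,c)\mapsto(v-|c|+|\hat c|,\ \hat c)$$
is a positively homogeneous homeomorphism of $K_2$ onto $K_1$. It maps faces onto faces, and it fixes $-e$ and every two-dimensional face pointwise.

The pair $(K_1,e)$ is degenerate. To see this, take $c=(1,0,0)$, $c_n=(1,1/n,1/n^2)$, $a_n=(\Psi_1(c_n),c_n)$ and $b_n=(1,c)$. The limits $(2,c)$ and $(1,c)$ are independent and lie in a two-dimensional face. Moreover, $\Psi_1(c_n)+1-\Psi_1(c_n+c)\to0$, which gives condition (iii).

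The pair $(K_2,e)$ is not degenerate. Suppose that $(v_n,c_n)\to(v,c)$ and $(v_n',c_n')\to(v',c')$ are sequences in $K_2$ satisfying (iii). Pass to a subsequence with $q(c_n)\to\bar q$ and $q(c_n')\to\bar q'$. The function $\pi$ is continuous on $\{0\le q\le w\}$ and increasing in $q$. Hence
$$v\ge|c|+\pi(\bar q,w),\qquad v'\ge|c'|+\pi(\bar q',w'),$$
$$v+v'\le|c+c'|+\pi(\bar q+\bar q',w+w').$$
By sublinearity, all three are equalities, the vectors $c,c'$ lie on a common ray, and so do $(\bar q,w),(\bar q',w')$. If $c=0$, then $v=0$. Otherwise $c'=\kappa c$ with $\kappa\ge0$, and then $\bar q'=\kappa\bar q$ and $v'=\kappa v$. In both cases the limits are linearly dependent.

## 5. Conclusions

For problems with a convex potential on a compact convex set and a polyhedral cone, removing the closedness assumption from [8, Theorem 4.8] creates at most a nowhere dense set of spurious limits. This set is null for analytic data in finitely many variables, but it can have nearly full measure for three smooth criteria. Without polyhedrality it can have interior points, even for quadratic data with values in $\mathbb R^6$. We have not determined whether this can happen when $Y$ has dimension three, four or five. For injective potentials, the closedness assumption is always superfluous exactly when $(K,e)$ is not degenerate.
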